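\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{A Short Proof of Consistency for Nearest Disjoint Centroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the consistency theorem of Fraiman and Li for the nearest disjoint centroid classifier. The proof rests on two observations: (1) the risk is a positive combination of quadratic polynomials in one variable, and (2) if the coefficients of a quadratic converge to those of a strictly positive quadratic, then the ratio of the two converges to one uniformly on the real line. The only probabilistic tool is the strong law of large numbers, applied to finitely many real random variables. The theorem is obtained in full, with finite second moments, unrestricted centroids, and arbitrary approximate minimizers.
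\end{abstract}

\section{Introduction}\label{sec:intro}
A simple way to classify observations is to represent each class by a centroid and to predict the class whose centroid is closest. When there are many features, as in gene expression analysis, it is often useful to base this comparison on only some of them \citep{tibshirani2002}. The nearest disjoint centroid classifier of \citet{fraiman2021} gives each class its own group of features, and seeks the groups and the centroids that minimize an empirical risk. The main theorem of that paper says that, under a second moment assumption, the risk of approximate empirical minimizers converges almost surely to the optimal risk.

Results of this type go back to the work of \citet{pollard1981} on $k$-means clustering. One well-known approach controls the risk by the $L_2$ Wasserstein distance between the true and the empirical distributions \citep{pollard1982, linder2002, biau2008}, and it was carried over to biclustering by \citet{fraiman2020} and \citet{matabuena2022}. The proof in \citet{fraiman2021}, which is the only earlier proof of their theorem that we know of, also takes this approach. It uses optimal couplings, Skorokhod's representation theorem, and Fatou's lemma to establish four lemmas, and then needs a separate argument to show that the class-wise risks stay bounded.

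In this paper, we replace these steps with one elementary lemma, which compares the empirical risk with the risk in relative rather than absolute terms. Both ideas behind the lemma have appeared in other settings. \citet{bachem2017} pointed out that an absolute error bound cannot hold uniformly over unrestricted centers, and they proved a bound of the same form as ours for $k$-means, using fourth moments and a chaining argument. In the literature on coresets, it is standard that a sum of squared distances to one center is determined by the moments of order zero, one, and two, so that approximating these moments gives a relative approximation at every center; see the survey of \citet{maalouf2021}. Our contribution is to notice that known class labels reduce the theorem to this one-center situation, one coordinate at a time. No result from these papers is needed in the proof.

We proceed as follows. Section \ref{sec:problem} recalls the classifier and its risk, and Section \ref{sec:theory} states the consistency theorem. Section \ref{sec:proof} contains the proof, followed by a remark on the rate of convergence. Section \ref{sec:discussion} discusses the scope of the argument.

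\section{Problem Formulation}\label{sec:problem}
We keep the setting of \citet{fraiman2021}. Let $(X, Y), (X_1, Y_1), (X_2, Y_2), \ldots$ be i.i.d.\ with distribution $\mu$ on $\mathbb{R}^p \times \{1, \ldots, k\}$, where $k \le p$, and let $\mu_n$ be the empirical distribution of $(X_1, Y_1), \ldots, (X_n, Y_n)$. We write $p^{(j)} = P(Y = j)$, and $\mu^{(j)}$ for the distribution of $X$ given $Y = j$.

A classifier is specified by a partition $\mathbf{I} = (I_1, \ldots, I_k)$ of the features $\{1, \ldots, p\}$ into nonempty sets, together with centroids $\mathbf{c} = (c_1, \ldots, c_k)$, where $c_j = (c_{jr})_{r \in I_j} \in \mathbb{R}^{I_j}$. It assigns $x \in \mathbb{R}^p$ to a class $j$ that minimizes the squared dimensionality-normalized distance
\begin{equation*}
    \|x(I_j) - c_j\|_{dn}^2 = \frac{1}{|I_j|} \sum_{r \in I_j} (x_r - c_{jr})^2,
\end{equation*}
where $x(I_j) = (x_r)_{r \in I_j}$. For $\nu = \mu$ or $\nu = \mu_n$, let
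\begin{equation*}
    W(\mathbf{I}, \mathbf{c}, \nu) = \int \sum_{j=1}^{k} \mathbf{1}_{\{y = j\}} \|x(I_j) - c_j\|_{dn}^2 \, d\nu(x, y),
    \qquad
    W^*(\nu) = \inf_{\mathbf{I}, \mathbf{c}} W(\mathbf{I}, \mathbf{c}, \nu).
\end{equation*}
Thus $W(\mathbf{I}, \mathbf{c}, \mu)$ is the risk, $W(\mathbf{I}, \mathbf{c}, \mu_n)$ is the empirical risk, and $W^*(\mu)$ is the optimal risk. Given $\delta_n \ge 0$, we call $(\mathbf{I}_n, \mathbf{c}_n)$ a $\delta_n$-minimizer of the empirical risk if
\begin{equation}\label{eq:minimizer}
    W(\mathbf{I}_n, \mathbf{c}_n, \mu_n) \le W^*(\mu_n) + \delta_n.
\end{equation}

\section{Theoretical Results}\label{sec:theory}
The result we prove is Theorem 1 of \citet{fraiman2021}.

\begin{theorem}[Fraiman and Li]\label{thm:consistency}
Suppose that $\int \|x\|_2^2 \, d\mu^{(j)}(x) \le h < \infty$ for $1 \le j \le k$, and that $\delta_n \to 0$. Then every sequence $(\mathbf{I}_n, \mathbf{c}_n)$ of $\delta_n$-minimizers of the empirical risk satisfies
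\begin{equation*}
    \lim_{n \to \infty} W(\mathbf{I}_n, \mathbf{c}_n, \mu) = W^*(\mu) \quad \text{a.s.}
\end{equation*}
\end{theorem}

We use the moment assumption only through its consequence $\mathbb{E}\|X\|_2^2 < \infty$, which in particular makes every risk finite.

Note that the centroids of a $\delta_n$-minimizer need not be the empirical class means. For example, adding $\sqrt{\delta_n}$ to every centroid coordinate of an exact minimizer preserves (\ref{eq:minimizer}). The boundedness step of the original proof takes the centroids to be these means, so it needs a small addition when $\delta_n > 0$. The proof below uses no property of $(\mathbf{I}_n, \mathbf{c}_n)$ other than (\ref{eq:minimizer}).

\section{Proof of the Main Theoretical Result}\label{sec:proof}
We begin with the lemma that compares the two risks.

\begin{lemma}\label{lem:relative}
Suppose that $\mathbb{E}\|X\|_2^2 < \infty$. Almost surely, there is a sequence $\varepsilon_n \to 0$ such that for all $n$, $\mathbf{I}$, and $\mathbf{c}$,
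\begin{equation*}
    \left| W(\mathbf{I}, \mathbf{c}, \mu_n) - W(\mathbf{I}, \mathbf{c}, \mu) \right| \le \varepsilon_n \left[ 1 + W(\mathbf{I}, \mathbf{c}, \mu) \right].
\end{equation*}
\end{lemma}

\begin{proof}
For $\nu = \mu$ or $\nu = \mu_n$, the definition of $W$ gives
\begin{equation}\label{eq:sum}
    1 + W(\mathbf{I}, \mathbf{c}, \nu) = \sum_{j=1}^{k} \frac{1}{|I_j|} \sum_{r \in I_j} q_{jr}(c_{jr}, \nu),
    \quad \text{where} \quad
    q_{jr}(t, \nu) = \int \mathbf{1}_{\{y = j\}} \left[ 1 + (x_r - t)^2 \right] d\nu(x, y).
\end{equation}
A class with $p^{(j)} = 0$ almost surely never appears in the sample, so its terms vanish for both measures.

Fix a class $j$ with $p^{(j)} > 0$ and a feature $r$. The coefficients of $q_{jr}(t, \nu)$, as a polynomial in $t$, are the integrals of the three $\mu$-integrable functions $(1 + x_r^2) \mathbf{1}_{\{y = j\}}$, $-2 x_r \mathbf{1}_{\{y = j\}}$, and $\mathbf{1}_{\{y = j\}}$. By the strong law of large numbers,
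\begin{equation*}
    q_{jr}(t, \mu_n) - q_{jr}(t, \mu) = u_n + v_n t + w_n t^2, \qquad \text{where } u_n, v_n, w_n \to 0 \text{ a.s.}
\end{equation*}
The polynomial $q_{jr}(t, \mu)$ is strictly positive and has degree exactly two. Hence for $m = 0, 1, 2$, the function $|t|^m / q_{jr}(t, \mu)$ is continuous and has finite limits at $\pm\infty$, so all three are bounded by some constant $M$. It follows that
\begin{equation}\label{eq:quadratic}
    \left| q_{jr}(t, \mu_n) - q_{jr}(t, \mu) \right| \le M \left( |u_n| + |v_n| + |w_n| \right) q_{jr}(t, \mu) \quad \text{for all } t \in \mathbb{R}.
\end{equation}
Let $\varepsilon_n$ be the maximum of $M(|u_n| + |v_n| + |w_n|)$ over the finitely many such pairs $(j, r)$. Then $\varepsilon_n \to 0$ almost surely, and applying (\ref{eq:quadratic}) to each term of (\ref{eq:sum}) proves the lemma.
\end{proof}

The theorem now follows from one chain of inequalities.

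\begin{proof}[Proof of Theorem \ref{thm:consistency}]
Fix a sample for which the conclusion of Lemma \ref{lem:relative} holds. Then
\begin{align*}
    (1 - \varepsilon_n) \left[ 1 + W(\mathbf{I}_n, \mathbf{c}_n, \mu) \right]
    &\le 1 + W(\mathbf{I}_n, \mathbf{c}_n, \mu_n) && \text{by Lemma \ref{lem:relative}} \\
    &\le 1 + W^*(\mu_n) + \delta_n && \text{by (\ref{eq:minimizer})} \\
    &\le (1 + \varepsilon_n) \left[ 1 + W^*(\mu) \right] + \delta_n && \text{by Lemma \ref{lem:relative}, taking infima over } (\mathbf{I}, \mathbf{c}).
\end{align*}
Since $\varepsilon_n \to 0$ and $\delta_n \to 0$, we obtain $\limsup_{n \to \infty} W(\mathbf{I}_n, \mathbf{c}_n, \mu) \le W^*(\mu)$. On the other hand, $W(\mathbf{I}_n, \mathbf{c}_n, \mu) \ge W^*(\mu)$ for every $n$ by definition.
\end{proof}

\begin{remark}
The rates of convergence discussed by \citet{fraiman2021} come from the Wasserstein distance, and their exponents deteriorate as $p$ grows. With no assumptions beyond those of Theorem \ref{thm:consistency}, we in fact have
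\begin{equation}\label{eq:rate}
    W(\mathbf{I}_n, \mathbf{c}_n, \mu) - W^*(\mu) = O\left( \delta_n + \frac{\log \log n}{n} \right) \quad \text{a.s.},
\end{equation}
where the implied constant may depend on $\mu$ and on the sample.

To prove this, let $j$ range over the classes with $p^{(j)} > 0$, and take $n$ large enough that all of them have been observed. Let $b^{(j)}$ be the mean of $\mu^{(j)}$, and let $p_n^{(j)}$ and $b_n^{(j)}$ be the empirical proportion and the empirical mean of class $j$. Write $I_n^{(j)}$ and $c_n^{(j)}$ for the components of $\mathbf{I}_n$ and $\mathbf{c}_n$. Expanding the squares around the class means gives
\begin{equation}\label{eq:decomposition}
    W(\mathbf{I}, \mathbf{c}, \mu) = V(\mathbf{I}) + \sum_{j} p^{(j)} \|c_j - b^{(j)}(I_j)\|_{dn}^2,
    \quad \text{where} \quad V(\mathbf{I}) = \min_{\mathbf{c}'} W(\mathbf{I}, \mathbf{c}', \mu).
\end{equation}
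The same identity for $\mu_n$, together with (\ref{eq:minimizer}), shows that $\sum_j p_n^{(j)} \|c_n^{(j)} - b_n^{(j)}(I_n^{(j)})\|_{dn}^2 \le \delta_n$. Moreover, $V$ takes finitely many values and $W^*(\mu) \le V(\mathbf{I}_n) \le W(\mathbf{I}_n, \mathbf{c}_n, \mu)$, so Theorem \ref{thm:consistency} implies that almost surely $V(\mathbf{I}_n) = W^*(\mu)$ for all large $n$. For such $n$, identity (\ref{eq:decomposition}) and the inequality $\|z + z'\|_{dn}^2 \le 2\|z\|_{dn}^2 + 2\|z'\|_{2}^2$ yield
\begin{equation*}
    W(\mathbf{I}_n, \mathbf{c}_n, \mu) - W^*(\mu) \le 2 \delta_n \max_j \frac{p^{(j)}}{p_n^{(j)}} + 2 \max_j \|b_n^{(j)} - b^{(j)}\|_2^2.
\end{equation*}
By the law of the iterated logarithm \citep{hartman1941}, the partial sums of i.i.d.\ centered real random variables with finite variance are $O(\sqrt{n \log \log n})$ almost surely. We apply it to each coordinate of
\begin{equation*}
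    n p_n^{(j)} \left( b_n^{(j)} - b^{(j)} \right) = \sum_{i=1}^{n} \mathbf{1}_{\{Y_i = j\}} \left( X_i - b^{(j)} \right).
\end{equation*}
Since $p_n^{(j)} \to p^{(j)} > 0$ almost surely, this gives (\ref{eq:rate}).
\end{remark}

\section{Discussion}\label{sec:discussion}
We have derived the consistency theorem for nearest disjoint centroids from the convergence of at most $3kp$ sample averages. The proof is short because Lemma \ref{lem:relative} holds for all centroids at once, so there is no need to locate or bound the empirical minimizers. Adding $1$ to the risk makes the quadratics strictly positive, so features that are constant within a class need no separate treatment.

The proof of Theorem \ref{thm:consistency} never uses that the sets $I_j$ are disjoint or that they cover all the features. It therefore applies unchanged when $\mathbf{I}$ ranges over any fixed nonempty family of $k$-tuples of nonempty feature sets, which allows features to be shared or discarded. Independence enters only through the strong law, so the theorem also holds for stationary ergodic samples, with Birkhoff's ergodic theorem in its place. The class labels, however, are essential to the argument. In $k$-means and in the biclustering problem of \citet{fraiman2020}, the loss is a minimum over the $k$ centers, and the risk no longer has the form (\ref{eq:sum}).

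\begin{thebibliography}{11}

\bibitem[Bachem et~al.(2017)]{bachem2017}
O.~Bachem, M.~Lucic, S.~H. Hassani, and A.~Krause.
Uniform deviation bounds for unbounded loss functions like $k$-means.
arXiv:1702.08249, 2017.

\bibitem[Biau et~al.(2008)]{biau2008}
G.~Biau, L.~Devroye, and G.~Lugosi.
On the performance of clustering in Hilbert spaces.
\emph{IEEE Transactions on Information Theory}, 54(2):781--790, 2008.

\bibitem[Fraiman and Li(2020)]{fraiman2020}
N.~Fraiman and Z.~Li.
Biclustering with alternating $k$-means.
arXiv:2009.04550, 2020.

\bibitem[Fraiman and Li(2021)]{fraiman2021}
N.~Fraiman and Z.~Li.
Classification with nearest disjoint centroids.
arXiv:2109.10436, 2021.

\bibitem[Hartman and Wintner(1941)]{hartman1941}
P.~Hartman and A.~Wintner.
On the law of the iterated logarithm.
\emph{American Journal of Mathematics}, 63(1):169--176, 1941.

\bibitem[Linder(2002)]{linder2002}
T.~Linder.
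Learning-theoretic methods in vector quantization.
In L.~Gy\"orfi, editor, \emph{Principles of Nonparametric Learning}, pages 163--210. Springer, 2002.

\bibitem[Maalouf et~al.(2021)]{maalouf2021}
A.~Maalouf, I.~Jubran, and D.~Feldman.
Introduction to coresets: Approximated mean.
arXiv:2111.03046, 2021.

\bibitem[Matabuena et~al.(2022)]{matabuena2022}
M.~Matabuena, J.~C. Vidal, O.~H. Madrid Padilla, and D.~Sejdinovic.
Kernel biclustering algorithm in Hilbert spaces.
arXiv:2208.03675, 2022.

\bibitem[Pollard(1981)]{pollard1981}
D.~Pollard.
Strong consistency of $k$-means clustering.
\emph{The Annals of Statistics}, 9(1):135--140, 1981.

\bibitem[Pollard(1982)]{pollard1982}
D.~Pollard.
Quantization and the method of $k$-means.
\emph{IEEE Transactions on Information Theory}, 28(2):199--205, 1982.

\bibitem[Tibshirani et~al.(2002)]{tibshirani2002}
R.~Tibshirani, T.~Hastie, B.~Narasimhan, and G.~Chu.
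Diagnosis of multiple cancer types by shrunken centroids of gene expression.
\emph{Proceedings of the National Academy of Sciences}, 99(10):6567--6572, 2002.

\end{thebibliography}

\end{document}
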